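\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,fullpage}

\newtheorem{lemma}{Lemma}

\def\calX{\mathcal{X}}
\def\calC{\mathcal{C}}

\begin{document}

\title{Optimal interval clustering by removing the largest prototype: A short proof for Bregman clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nielsen and Nock showed that dynamic programming computes an optimal clustering of $n$ scalars into $k$ intervals, and that it solves 1D $\ell_r$ Bregman clustering and Bregman $k$-center exactly.
We give a shorter, self-contained proof that needs no preliminary theorem on the shape of optimal clusters.
A single induction, which removes the largest prototype, compares the table directly with an arbitrary choice of prototypes.
One algorithm meets both of their time and memory bounds.
The same induction also maximizes the complete likelihood of a mixture, weights included, for families with monotone likelihood ratio.
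\end{abstract}

\noindent{\bf Key words}:
Interval clustering, dynamic programming, single crossing, Bregman divergences, complete likelihood.

\section{Introduction}

Center-based clustering summarizes a data set by $k$ {\em prototypes} and charges each element for its dissimilarity to the nearest one.
On the line, the $k$-means problem has an optimal solution made of intervals~\cite{Fisher}, and the best intervals can be found by {\em dynamic programming} (DP)~\cite{Bellman}.
Nielsen and Nock~\cite[Lemmas 1 and 2]{NN} extended this as follows, where $T_1(n)=\Omega(n)$ bounds the time needed to solve a $1$-cluster problem on at most $n$ elements:
\begin{itemize}
\item[(A)] For a generic cost, an optimal clustering into $k$ intervals can be computed in $O(n^2kT_1(n))$ time and $O(nk)$ memory, or in $O(n^2T_1(n))$ time and $O(n^2)$ memory.
\item[(B)] The 1D $\ell_r$ Bregman clustering and Bregman $k$-center problems, in which clusters are {\em not} required to be intervals, can be solved exactly in $O(n^2kT_1(n))$ time and $O(nk)$ memory. For Bregman $k$-means, the time is $O(n^2k)$.
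\end{itemize}
Faster algorithms, which add a Monge inequality and matrix searching to the argument, are known for $k$-means~\cite{Wu,ChiLian} and Bregman $k$-means~\cite{Gronlund}.
Our subject is the proof of (A) and (B).

The proofs of (B) and of its analogues that we know have three stages.
They show that assigning each element to a nearest prototype produces intervals, with ties either excluded or broken consistently.
They deduce that the unrestricted problem has the same optimum as the interval problem.
They then appeal to the optimality of DP for the interval problem.
For Bregman divergences, the first stage rests on bisectors and Voronoi cells~\cite{BVD}; see~\cite{NN} and~\cite[Section 4.1]{Gronlund}.
The shortest versions we know are those of Chi and Lian~\cite[Corollary 6.1]{ChiLian} for Euclidean costs, and of Constantinescu and Elkind~\cite[Lemmas 1--3 and Theorem 2]{CE} for single-crossing elections.

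In this letter, one induction (Eq.~\ref{eq:key}) replaces the three stages.
Its only geometric input is that the largest prototype is nearest on a {\em suffix} of the data.
It needs no tie-breaking rule, does not start from an optimal solution, and does not use the optimality claim of (A).
It treats $k$-center and all exponents $r$ together, and contiguity comes out as a consequence.
For (A) the gain is smaller: we keep Bellman's optimality argument, but a single algorithm replaces the two of~\cite{NN} and has the better bound of each.
Statement (A) is proved in Sections~\ref{sec:dp} and~\ref{sec:cost}, and (B) in Sections~\ref{sec:suffix} and~\ref{sec:bregman}.
These proofs use no cited result, and the other sections are extensions.

\section{1D clustering into intervals}

Let $\calX=\{x_1<\dots<x_n\}$ be a subset of a totally ordered space, sorted beforehand in $O(n\log n)$ time, and let $1\le k\le n$.
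For $0\le j\le i\le n$, write $\calX_{j:i}=\{x_{j+1},\dots,x_i\}$, which is empty when $j=i$, and $\calX_i=\calX_{0:i}$.
The {\em interval clustering problem} asks for a partition of $\calX$ into nonempty intervals $\calC_1,\dots,\calC_k$, numbered from left to right, that minimizes
\begin{equation}\label{eq:obj}
e_1(\calC_1)\oplus\dots\oplus e_1(\calC_k).
\end{equation}
The {\em intra-cluster cost} $e_1$ is arbitrary.
The operator $\oplus$ is commutative, associative and nondecreasing in each argument, as $+$ and $\max$ are.\footnote{Monotonicity is used without mention in~\cite{NN}, and (A) is false without it unless P$=$NP.
Take an instance $a_1,\dots,a_t$ of the NP-complete {\sc Partition} problem~\cite{Karp}, let $\oplus$ be addition modulo $M>\sum_h a_h$, divide $n=3t$ elements into consecutive triples, and set $k=2t$.
In the $h$-th triple, let the prefixes of lengths $1$ and $2$ cost $a_h$ and $M-a_h$, and let the suffixes of these lengths cost $0$.
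Give every other interval an absorbing cost $\infty$.
The finite values of Eq.~\ref{eq:obj} are the residues of $\sum_h\pm a_h$, so the optimum is $0$ exactly when the instance is solvable.}
As in~\cite{NN}, comparisons and arithmetic operations (including $\oplus$) take unit time, and memory bounds leave out the workspace of the $1$-cluster solver.

\subsection{The DP table}\label{sec:dp}

We use Bellman's recurrence~\cite{Bellman}, except that an interval may be empty, at a price $e_1(\emptyset)$ that we are free to choose.
For $0\le i\le n$ and $2\le m\le k$, {\em define}
\begin{equation}\label{eq:dp}
e_{i,1}=e_1(\calX_i),\qquad
e_{i,m}=\min_{0\le j\le i}\left\{e_{j,m-1}\oplus e_1(\calX_{j:i})\right\}.
\end{equation}
Following the minimizing indexes back from $(n,k)$ cuts $\calX$ into $k$ possibly empty intervals whose combined cost is $e_{n,k}$.
We call them the {\em output intervals}.
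To prove them optimal, we only have to show that no competitor costs less than $e_{n,k}$.

For the interval clustering problem, set $e_1(\emptyset)=\infty$, a new symbol that exceeds all costs and is absorbing for $\oplus$.
Let $\calC_1,\dots,\calC_k$ be any competitor, with $\calC_m$ ending at index $i_m$.
Then $e_{i_1,1}=e_1(\calC_1)$, and by induction on $m$,
\begin{equation}\label{eq:bellman}
e_{i_m,m}\ \le\ e_{i_{m-1},m-1}\oplus e_1(\calC_m)\ \le\ e_1(\calC_1)\oplus\dots\oplus e_1(\calC_m).
\end{equation}
The case $m=k$ is the required bound.
It also gives $e_{n,k}<\infty$, so no output interval is empty.

\subsection{Time and memory}\label{sec:cost}

We fill the table row by row, for $i=0,\dots,n$.
Row $i$ involves only the $i+1$ costs $e_1(\calX_{j:i})$.
We compute them once, use them for $m=1,\dots,k$ in turn, and discard them.
Whatever the price $e_1(\emptyset)$, this takes $O(n^2(T_1(n)+k))$ time in all, and $O(nk)$ memory for the entries and their minimizing indexes.
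Since $k\le n=O(T_1(n))$, we have proved both halves of (A):

\begin{lemma}\label{lem:generic}
DP solves the interval clustering problem in $O(n^2T_1(n))$ time and $O(nk)$ memory.
\end{lemma}

This order of evaluation is not new: the classical programs for Fisher's least-squares problem~\cite{Hartigan,Jenks} use it, along with the running sums of Section~\ref{sec:bregman}.

\subsection{Constraining the cluster sizes}

To require $n_m^-\le|\calC_m|\le n_m^+$, we charge $\infty$ in column $m$ of Eq.~\ref{eq:dp} for every interval of a forbidden size.
Eq.~\ref{eq:bellman} still holds for each admissible competitor.
If there is one, the output is therefore a best admissible interval clustering, and the bounds of Lemma~\ref{lem:generic} are unchanged.

\subsection{Selecting the number of clusters}

The entries $e_{n,1},\dots,e_{n,k}$ are the optimal costs for $1,\dots,k$ intervals.
Given a penalty $g$, one scan of the last row thus minimizes $e_{n,m}+g(m)$ over $m\le k$.
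Taking $k=n$ covers all models.

\subsection{A suffix condition for center-based clustering}\label{sec:suffix}

Fix weights $w_l>0$, an exponent $r>0$, a dissimilarity $d\ge0$ and $\oplus\in\{+,\max\}$.
The cost of serving $\calC\subseteq\calX$ with prototypes $p_1,\dots,p_m$ is
\begin{equation}\label{eq:center}
c(\calC;p_1,\dots,p_m)=\bigoplus_{x_l\in\calC} w_l\min_{1\le h\le m} d^r(x_l,p_h),
\end{equation}
which is $0$ for $\calC=\emptyset$.
Minimizing $c(\calX;p_1,\dots,p_k)$ is {\em $\ell_r$ clustering} when $\oplus=+$, and (weighted) {\em $k$-center} when $\oplus=\max$.
The $1$-cluster solver returns $e_1(\calC)=\min_p c(\calC;p)$ and a minimizer.
We run Eq.~\ref{eq:dp} with this cost, so that now $e_1(\emptyset)=0$.

Suppose that the possible prototypes are totally ordered, and that for all prototypes $q\le p$ and all elements $x<y$ of $\calX$,
\begin{equation}\label{eq:suffix}
d(x,p)\le d(x,q)\quad\Longrightarrow\quad d(y,p)\le d(y,q).
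\end{equation}
We claim that $e_{i,m}\le c(\calX_i;p_1,\dots,p_m)$ for all $i$ and {\em all} prototypes $p_1\le\dots\le p_m$.
For $m=1$, this holds by the definition of $e_1$.
Let $m>1$.
By Eq.~\ref{eq:suffix}, the elements $x\in\calX_i$ with $d(x,p_m)\le d(x,p_h)$ for every $h$ form a suffix $\calX_{j:i}$, where $0\le j\le i$.
The other elements lose nothing when $p_m$ is removed.
Hence, by induction,
\begin{equation}\label{eq:key}
\begin{aligned}
c(\calX_i;p_1,\dots,p_m)&=c(\calX_j;p_1,\dots,p_{m-1})\oplus c(\calX_{j:i};p_m)\\
&\ge e_{j,m-1}\oplus e_1(\calX_{j:i})\ \ge\ e_{i,m}.
\end{aligned}
\end{equation}
So no choice of $k$ prototypes costs less than $e_{n,k}$ on $\calX$.
The prototypes of the output intervals (arbitrary for an empty one) cost at most $e_{n,k}$, since each element may use the prototype of its own interval.
With the time and memory count of Section~\ref{sec:cost}, this proves:

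\begin{lemma}\label{lem:center}
Under Eq.~\ref{eq:suffix}, DP finds prototypes minimizing $c(\calX;p_1,\dots,p_k)$ in $O(n^2T_1(n))$ time and $O(nk)$ memory.
\end{lemma}

Contiguity follows.
An arbitrary partition into $k$ clusters, with prototypes $p_1,\dots,p_k$, costs at least $c(\calX;p_1,\dots,p_k)\ge e_{n,k}$, so the output intervals are optimal among all partitions.
If exactly $k$ nonempty clusters are wanted, we drop the empty intervals and make the missing cuts anywhere.
The cost does not increase, because each piece can keep its prototype.

Eq.~\ref{eq:suffix} is a form of the {\em single-crossing} condition of social choice.
The dynamic programs of~\cite{Skowron,CE} also take prototypes in their order, but they do so through an extra table index that ranges over a finite set of candidates.
Here the order is used only in the proof.

\section{Exact 1D Bregman clustering}\label{sec:bregman}

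Let $F$ be convex and differentiable on a real interval that contains $\calX$ and the prototypes, and assume that $F$ is evaluated in unit time.
Let $\tau_p(x)=F(p)+(x-p)F'(p)$ be the tangent to $F$ at $p$.
The {\em Bregman divergence} is the gap between $F$ and this tangent~\cite{Banerjee,BVD}:
\begin{equation}
d(x,p)=B_F(x:p)=F(x)-\tau_p(x)\ge0.
\end{equation}
For $q\le p$, the difference $d(x,q)-d(x,p)=\tau_p(x)-\tau_q(x)$ is affine in $x$, with slope $F'(p)-F'(q)\ge0$.
So Eq.~\ref{eq:suffix} holds and Lemma~\ref{lem:center} applies.

{\em Bregman $k$-means} is the case $r=1$ and $\oplus=+$.
Let a nonempty cluster $\calC$ have total weight $W$ and weighted mean $\mu$.
Since $\tau_p$ is affine, $\sum_{x_l\in\calC}w_l\tau_p(x_l)=W\tau_p(\mu)\le WF(\mu)$, with equality at $p=\mu$.
This gives the known formula~\cite{Banerjee}
\begin{equation}
e_1(\calC)=\sum_{x_l\in\calC}w_lF(x_l)-WF(\mu).
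\end{equation}
In row $i$, let $j$ decrease from $i-1$ to $0$, keeping running sums of $w_l$, $w_lx_l$ and $w_lF(x_l)$ over $\calX_{j:i}$.
Each cost then takes constant time, and each row takes $O(nk)$ time.
This completes the proof of (B):

\begin{lemma}\label{lem:bregman}
In 1D, DP solves Bregman $k$-center, and $\ell_r$ Bregman clustering for every $r>0$, in $O(n^2T_1(n))$ time and $O(nk)$ memory.
It solves Bregman $k$-means in $O(n^2k)$ time and $O(nk)$ memory.
\end{lemma}

With $F(x)=x^2$, we obtain Euclidean $k$-means for $r=1$, and $k$-medians and $k$-center for $r=\frac12$.
Restricting the prototypes to $\calX$ in Lemma~\ref{lem:center} gives the discrete variants, such as $k$-medoids.
A medoid can always be taken inside its own interval $\calC$.
Indeed, if $p>q=\max\calC$, then $d(x,q)-d(x,p)$ is nondecreasing in $x$ and nonpositive at $x=q$, so $q$ serves $\calC$ at least as well as $p$.
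The case $p<\min\calC$ is symmetric.

\section{Mixture learning by the same induction}

Consider a mixture $\sum_{h=1}^k\alpha_hf(x;\theta_h)$, with $\alpha_h\ge0$ and $\sum_h\alpha_h=1$.
Given labels $z_1,\dots,z_n$, its {\em complete log-likelihood} is
\begin{equation}
l_c=\sum_{l=1}^n\log\left(\alpha_{z_l}f(x_l;\theta_{z_l})\right).
\end{equation}
Nielsen and Nock alternate between DP and updates of the weights.
One run suffices if the weights are put into the interval cost, as is done in likelihood thresholding~\cite{Kurita} and entropy-constrained quantization~\cite{ME}.

Assume that $\theta$ is real, that the densities are positive on the data, and that each nonempty interval has a maximum likelihood estimate, computable in time $T_1(n)$.
Assume also a {\em monotone likelihood ratio}: $f(x_l;\theta)/f(x_l;\theta')$ is nondecreasing in $l$ whenever $\theta'\le\theta$.
This last condition holds for the Laplacian location family, and for exponential families of order $1$ in their natural parameter when the data are sorted by the sufficient statistic.

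Take as prototypes the pairs $p=(\theta,\alpha)$ in lexicographic order, and let $d(x,p)=-\log(\alpha f(x;\theta))$.
Define $c$ by Eq.~\ref{eq:center} with $\oplus=+$ and $r=w_l=1$, so that the sign of $d$ does not matter.
The monotone ratio gives Eq.~\ref{eq:suffix}.
Set $e_1(\emptyset)=0$ and, for nonempty $\calC$,
\begin{equation}
e_1(\calC)=-\max_\theta\sum_{x\in\calC}\log\left(\frac{|\calC|}{n}f(x;\theta)\right).
\end{equation}
The inequality $\log u\le u-1$ at $u=n\alpha/|\calC|$ yields $e_1(\calC)\le c(\calC;p)+n\alpha-|\calC|$, a bound that is trivial when $\calC=\emptyset$ or $\alpha=0$.
Using this bound in the induction of Eq.~\ref{eq:key}, we get
\begin{equation}
e_{i,m}\le c(\calX_i;p_1,\dots,p_m)+n(\alpha_1+\dots+\alpha_m)-i.
\end{equation}
At $(i,m)=(n,k)$ the last two terms cancel, so $l_c\le-c(\calX;p_1,\dots,p_k)\le-e_{n,k}$ for every mixture and every labeling.
The output intervals attain this value when we give them their maximum likelihood estimates and the weights $|\calC_h|/n$.
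We have proved:

\begin{lemma}
Under these assumptions, DP maximizes $l_c$ jointly over labels, parameters and weights in $O(n^2T_1(n))$ time and $O(nk)$ memory.
\end{lemma}

Beyond its two lemmas, \cite{NN} also asserts contiguity for curved exponential families and for families whose densities cross pairwise once.
We make no such claim, since a single crossing need not survive unequal weights.
For example, take standard Cauchy components centered at $0$ and $3$, with weights $\frac23$ and $\frac13$.
The first is preferred exactly when $|x-6|>\sqrt{17}$, and this set is not an interval.

\section{Conclusion}

We proved the two lemmas of Nielsen and Nock with one table, filled in $O(n^2T_1(n))$ time and $O(nk)$ memory, or in $O(n^2k)$ time for Bregman $k$-means.
Removing the last interval shows, as in Bellman's argument, that the table is a lower bound for every interval clustering.
Removing the largest prototype shows just as quickly that it is a lower bound for every choice of prototypes, which makes a separate contiguity theorem unnecessary.
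For Bregman divergences, the suffix condition behind this second step reduces to the monotonicity of $F'$.

\end{document}
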